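\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{On optimal acceleration of waveform relaxation for nonlinear
convection--diffusion--reaction systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waveform relaxation replaces a nonlinear initial-value problem by a sequence of
sweeps, that is, of linear problems with constant matrices solved on the whole
interval $[0,T]$. We determine how many sweeps are needed for stiff systems with
symmetric nonlinear diffusion of contrast $\kappa$, Lipschitz convective fluxes
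with P\'eclet number $\Pe$, and reactions with Lipschitz constant $L$. Stability
bounds with a constant $\lambda$ are assumed along the exact solution.
An accelerated iteration is shown to converge for every $T$ and every initial
guess. It reduces the error by a factor $\eps$ in
\[
O\bigl(\sqrt\kappa\,\ell+\sqrt{\Pe\,\ell}+LT\bigr),\qquad \ell=\ln(1/\eps)+\lambda T,
\]
sweeps, whatever the dimension and the stiffness. For $\kappa\ge2$,
$\eps\le10^{-3}$ and $0<\lambda T\le\ln(1/\eps)$ this order is optimal in the worst
case. It cannot be improved by any linear method built from time-invariant solves,
even for a single Fourier mode. In high dimension it cannot be improved by any
randomized parallel algorithm that evaluates the nonlinearity and its derivatives.
For degenerate diffusion of gradient type and for vanishing viscosity we obtain the
rate $O(1/n)$ in $n$ sweeps. The assumptions are verified, after a cutoff, for
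discretized Burgers, Navier--Stokes and nonlinear heat conduction equations.
\end{abstract}

\section{Introduction}

Linear differential systems with a constant matrix can be integrated across a time
interval without time stepping, for instance by block Krylov subspace
methods~\cite{Botchev13} or by the ParaExp and ParaDiag techniques surveyed
in~\cite{GWZ}. Waveform relaxation makes these solvers available for a nonlinear
initial-value problem (IVP). The right-hand side is split as $-A_ky+f_k(y)+g$, and
one computes
\begin{equation}\label{WR}
y_{k+1}'=-A_ky_{k+1}+f_k(y_k)+g,\qquad y_{k+1}(0)=v,\qquad t\in[0,T].
\end{equation}
This has been done, in particular, for incompressible flow~\cite{Kooij}. The sweeps
must be carried out one after another, so their number limits the possible gain
from parallelism in time.

Botchev~\cite{Botchev24} proves convergence of~\eqref{WR} when the $f_k$ have a
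common Lipschitz constant. For convection and nonlinear diffusion such a constant
grows like $\Delta x^{-1}$ and $\Delta x^{-2}$, and the estimates deteriorate as the
grid is refined. In the experiments of~\cite{Botchev24} the coefficients of $A_k$
are frozen at $t=T$. For the Burgers equation convergence is observed only up to
$T\approx1.5$, and for nonlinear heat conduction the interval has to be halved on the
finer grid. Nonlinear ParaDiag solvers also rely on a Jacobian that is constant in
time, and their estimates also degrade with the interval length~\cite{asQ}.
This raises two questions. Can such sweeps be made to converge on every interval,
uniformly in the grid? What is the least possible number of them?

Acceleration of waveform relaxation has been studied mainly for linear systems with
constant coefficients. Nevanlinna~\cite{Nevanlinna} showed that linear combinations
of the iterates of a fixed splitting give only a limited gain. Lubich~\cite{Lubich}
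obtained Chebyshev acceleration by working in the Laplace domain; see
also~\cite{LW}. That approach needs time invariance. For nonlinear parabolic problems
with Lipschitz and strongly monotone operators, space-time iterations that converge
linearly in function space are given in~\cite{EH,BSS}. For general nonlinear systems,
Lu et al.~\cite{Lu} relate the conditioning of the time-parallel formulation to the
stability of the dynamics. We are not aware of earlier matching upper and lower bounds
for the number of sweeps in the stiff nonlinear case.

The aim of this paper is to provide such bounds. For the class of systems defined in
Section~\ref{s:setting}, they are expressed by
\begin{equation}\label{nstar}
n_*(\ell)=\sqrt\kappa\,\ell+\sqrt{\Pe\,\ell}+LT ,
\end{equation}
whose three terms correspond to diffusion, convection and reaction. We construct a
globally convergent iteration that reduces the error by a factor $\eps$ in
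$O(n_*(\ln(1/\eps)+\lambda T))$ sweeps. For comparison, iteration~\eqref{WR} with
final-time freezing can need a number of sweeps proportional to $\Pe$
(Remark~\ref{r:freeze}). For $\kappa\ge2$ and $\eps\le10^{-3}$ we prove, in two models
of computation, that the order $n_*(\ln(1/\eps))$ is necessary in the worst case.

The acceleration mechanism is taken from optimization. Our recurrence combines the
gradient extrapolation form~\cite{LZ} of Nesterov's method with the reflected step of
Malitsky and Tam~\cite{MT}. Optimal methods for the sum of a gradient and a Lipschitz
monotone operator are known~\cite{CLO,Li}. They do not apply directly here, since
$\dd/\dd t$ is unbounded and the spatial operator need not be monotone. We treat the
time derivative implicitly, balance a stiff and a nonstiff damping term, and use
causality to absorb the lack of monotonicity. The first lower bound rests on the
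observation that delaying the source acts polynomially on every method with frozen
coefficients. The second one adapts the hidden random chains of~\cite{WS,CDHS} to
dissipative flows.

Section~\ref{s:upper} contains the method and its convergence analysis, including
inexact linear solves and degenerate diffusion. The lower bounds are proved in
Section~\ref{s:lower}. In Section~\ref{s:tests} the assumptions are checked for the test
problems of~\cite{Botchev24} and for the Navier--Stokes equations.
Section~\ref{s:concl} gives conclusions.

\section{Accelerated waveform relaxation and its convergence}\label{s:upper}

\subsection{Problem setting, assumptions and notation}\label{s:setting}

Let $\Rr^N$ carry an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$. For a
self-adjoint positive semidefinite matrix $P$ we write $\|x\|_P^2=(Px,x)$. Let $B$ be
such a matrix, typically a discrete negative Laplacian, and let $\mu\ge0$. We consider
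the IVP
\begin{equation}\label{IVP}
y'+\mu By+D(t,y,y)+F(t,y)=g(t),\qquad y(0)=v,\qquad t\in[0,T].
\end{equation}
The functions $D$, $F$, $g$ are continuous, and a solution $y=y(t)$ is assumed to exist
on $[0,T]$. We suppose that there are constants $K,\beta,L,\lambda\ge0$ such that the
following holds for all $t\in[0,T]$ and all $w,x,z,h\in\Rr^N$.

\begin{itemize}
\item[(A1)] $D(t,w,\cdot)$ is the gradient of a convex function $\Psi(t,w,\cdot)$, and
\[
(D(t,w,x)-D(t,w,z),x-z)\le K\|x-z\|_B^2 .
\]
\item[(A2)] $|(F(t,x)-F(t,z),h)|\le\|x-z\|\,\bigl(\beta\|h\|_B+L\|h\|\bigr)$.
\item[(A3)] At the exact solution $y=y(t)$,
\begin{align*}
(F(t,x)-F(t,y),x-y)&\ge-\lambda\|x-y\|^2-\tfrac18\mu\|x-y\|_B^2,\\
|(D(t,w,y)-D(t,y,y),h)|&\le\sqrt{\lambda\mu}\,\|w-y\|\,\|h\|_B .
\end{align*}
\end{itemize}

Condition (A1) covers quasilinear diffusion $D(t,w,x)=A(t,w)x$ with self-adjoint
$0\le A(t,w)\le KB$. It also covers nonlinear gradients that do not depend on $w$.
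In (A2), $\beta$ is a bound on the convection speed and $L$ a bound on the reaction
rate. For $\mu>0$ the first inequality in (A3) follows from (A2) with
$\lambda=L+2\beta^2/\mu$. For flows it holds with $\lambda$ of the size of the velocity
gradient, see Section~\ref{s:tests}. No bound on $\|B\|$ or $N$ is assumed.

For $\mu>0$ the contrast and the P\'eclet number are
\[
\kappa=1+K/\mu,\qquad \Pe=\beta^2T/\mu .
\]
Thus $\Pe$ is based on the distance $\beta T$ travelled by the flow. Errors are measured
in the energy norm
\[
\tn{e}^2=\max_{t\in[0,T]}\Bigl(\|e(t)\|^2+\mu\int_0^t\|e(s)\|_B^2\,\dd s\Bigr).
\]

\subsection{Accelerated nonlinear waveform relaxation}

The method has one free parameter $\sigma>0$. Put
\begin{gather*}
\omega_k=k+1,\qquad W_k=\omega_0+\dots+\omega_k=\tfrac12(k+1)(k+2),\\
a=8K+\frac{128\beta^2}{\sigma},\qquad b_k=\frac{32L^2}{\sigma}+\sigma W_{k-1},
\qquad P_k=aB+b_kI\quad(k\ge1).
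\end{gather*}
A \emph{cycle} of length $n$ starts from a continuous waveform $w(t)$. We set $z_0=w$
and, for $k=1,\dots,n$, solve the linear IVP
\begin{equation}\label{sweep}
z_k'+\mu Bz_k+\frac{1}{k+1}P_k(z_k-z_{k-1})
=g-G_{k-1}-\frac{k}{k+1}(G_{k-1}-G_{k-2})-r_k,\qquad z_k(0)=v,
\end{equation}
where
\begin{equation}\label{G}
\bar z_k=\frac1{W_k}\sum_{i=0}^k\omega_iz_i,\qquad
G_k=D(t,w,\bar z_k)+F(t,z_k),\qquad G_{-1}=G_0 .
\end{equation}
The result of the cycle is $\bar z_n$. The continuous function $r_k(t)$ is the residual
of the linear solver, and $r_k=0$ if the sweep is exact. As in~\eqref{WR}, the matrix of
each sweep is constant in time:
\begin{equation}\label{Ak}
A_k=\Bigl(\mu+\frac a{k+1}\Bigr)B+\frac{b_k}{k+1}I .
\end{equation}

The analysis rests on one differential inequality for the whole cycle. To state it, let
$e_k=z_k-y$ and
\begin{gather*}
S=\sum_{k=1}^n\omega_k\|e_k\|^2,\qquad S_B=\sum_{k=1}^n\omega_k\|e_k\|_B^2,\qquad
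d=D(t,y,y)-D(t,w,y),\\
\phi(x)=\Psi(t,w,x)-\Psi(t,w,y)-(D(t,w,y),x-y)\ge0 .
\end{gather*}
All these quantities depend on $t$.

\begin{proposition}\label{p:energy}
Let \textup{(A1)--(A3)} hold. Then $S(0)=0$ and, for $t\in[0,T]$,
\begin{equation}\label{energy}
S'+\tfrac74\mu S_B+2W_n\phi(\bar z_n)\le(2\lambda+\sigma)S+R_0
+2\sum_{k=1}^n\omega_k(d-r_k,e_k),
\end{equation}
where $R_0=(a+K)\|e_0\|_B^2+b_1\|e_0\|^2$.
\end{proposition}

\begin{proof}
For $k\ge1$ we have $e_k(0)=0$, so $S(0)=0$. Since $\omega_k^2\le4W_{k-1}$, the
parameters satisfy
\begin{equation}\label{par}
\frac{K\omega_k^2}{2W_{k-1}}\le\frac a4,\qquad
32\beta^2\omega_k^2\le ab_k,\qquad 32L^2\omega_k^2\le b_k^2 .
\end{equation}
Fix $t$ and write $\phi_k=\phi(\bar z_k)$, $p_k=\nabla\phi(\bar z_k)$,
$q_k=F(t,z_k)-F(t,y)$ and $\Delta_k=G_k-G_{k-1}$. Then $\Delta_0=0$ and
$\Delta_k=p_k-p_{k-1}+q_k-q_{k-1}$ for $k\ge1$. Put
\[
h_k=e_k-e_{k-1}\quad(1\le k\le n),\qquad h_{n+1}=-e_n,\qquad
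H=\sum_{k=1}^{n+1}\|h_k\|_{P_k}^2 .
\]
Subtracting \eqref{IVP} from \eqref{sweep} and multiplying by $\omega_k$ gives
\[
\omega_k(e_k'+\mu Be_k)+P_kh_k+\omega_k(p_k+q_k)-\omega_k\Delta_k+\omega_{k-1}\Delta_{k-1}
=\omega_k(d-r_k).
\]
We take the inner product with $e_k$ and sum over $k=1,\dots,n$. By summation by parts,
the terms with $\Delta$ contribute $\sum_k\omega_k(\Delta_k,h_{k+1})$. Hence
\begin{equation}\label{sum}
\tfrac12S'+\mu S_B+I_P+I_D+I_F=\sum_{k=1}^n\omega_k(d-r_k,e_k),
\end{equation}
where $I_P=\sum_{k=1}^n(P_kh_k,e_k)$ and
\[
I_D=\sum_{k=1}^n\omega_k\bigl[(p_k,e_k)+(p_k-p_{k-1},h_{k+1})\bigr],\qquad
I_F=\sum_{k=1}^n\omega_k\bigl[(q_k,e_k)+(q_k-q_{k-1},h_{k+1})\bigr].
\]

\emph{The term $I_P$.} We have
$2(P_kh_k,e_k)=\|e_k\|_{P_k}^2-\|e_{k-1}\|_{P_k}^2+\|h_k\|_{P_k}^2$ and
$P_{k+1}-P_k=\sigma\omega_kI$. Therefore
\begin{equation}\label{IP}
I_P=\tfrac12\bigl(H-\|e_0\|_{P_1}^2-\sigma S\bigr).
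\end{equation}

\emph{The term $I_D$.} By convexity and by (A1), integrated along a segment,
\[
\phi(z)+(\nabla\phi(z),x-h-z)\le\phi(x-h)\le\phi(x)-(\nabla\phi(x),h)+\tfrac K2\|h\|_B^2
\]
for all $x,z,h$. This gives
\begin{equation}\label{coco}
\phi(x)-\phi(z)-(\nabla\phi(z),x-z)\ge(\nabla\phi(x)-\nabla\phi(z),h)-\tfrac K2\|h\|_B^2 .
\end{equation}
We take $x=\bar z_{k-1}$, $z=\bar z_k$, $h=\omega_kh_{k+1}/W_{k-1}$, multiply by
$W_{k-1}$ and use~\eqref{par}:
\[
W_{k-1}(p_k,\bar z_k-\bar z_{k-1})+\omega_k(p_k-p_{k-1},h_{k+1})
\ge W_{k-1}(\phi_k-\phi_{k-1})-\tfrac a4\|h_{k+1}\|_B^2 .
\]
To this we add $\omega_k(p_k,\bar z_k-y)\ge\omega_k\phi_k$, which holds because $\phi$ is
convex and $\phi(y)=0$. By~\eqref{G},
$\omega_ke_k=\omega_k(\bar z_k-y)+W_{k-1}(\bar z_k-\bar z_{k-1})$. So the $k$th term of
$I_D$ is at least $W_k\phi_k-W_{k-1}\phi_{k-1}-\frac14\|h_{k+1}\|_{P_{k+1}}^2$. Since
$W_0=1$ and $\phi_0\le\frac K2\|e_0\|_B^2$,
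\begin{equation}\label{ID}
I_D\ge W_n\phi_n-\tfrac K2\|e_0\|_B^2-\tfrac14H .
\end{equation}

\emph{The term $I_F$.} By (A2), Young's inequality and~\eqref{par},
\begin{align*}
\omega_k|(q_k-q_{k-1},h_{k+1})|
&\le\frac{b_k}8\|h_k\|^2+\frac{4\omega_k^2}{b_k}
\bigl(\beta^2\|h_{k+1}\|_B^2+L^2\|h_{k+1}\|^2\bigr)\\
&\le\tfrac18\|h_k\|_{P_k}^2+\tfrac18\|h_{k+1}\|_{P_{k+1}}^2 .
\end{align*}
Together with (A3) this gives
\begin{equation}\label{IF}
I_F\ge-\lambda S-\tfrac18\mu S_B-\tfrac14H .
\end{equation}
When \eqref{IP}, \eqref{ID} and \eqref{IF} are inserted in~\eqref{sum}, the terms with
$H$ cancel, and we obtain~\eqref{energy}.
\end{proof}

For $\mu>0$ we repeat cycles of the fixed length
\begin{equation}\label{len}
n=\lceil46m\rceil,\qquad
m=\Bigl(\kappa+\frac{\beta^2}{\mu\sigma}+\frac{L^2}{\sigma^2}\Bigr)^{1/2}.
\end{equation}
Let $y_0$ be any continuous initial guess, and let $y_{j+1}$ be the result of the cycle
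started from $w=y_j$. Residuals are measured by
\[
\rho_k(t)=\bigl((\mu B+\sigma I)^{-1}r_k(t),r_k(t)\bigr)^{1/2}\le\sigma^{-1/2}\|r_k(t)\| .
\]

\begin{theorem}\label{t:upper}
Let \textup{(A1)--(A3)} hold with $\mu>0$, and let $\sigma>0$. Suppose that
$\int_0^T\rho_k^2\,\dd t\le\eta^2$ in every sweep. Then
\begin{equation}\label{conv}
\tn{y_j-y}\le e^{(2\sigma+16\lambda)T}\bigl(2^{1-j}\tn{y_0-y}+3\eta\bigr),\qquad j\ge0 .
\end{equation}
In particular, let $0<\eps\le1/e$, $\ell=\ln(1/\eps)+\lambda T$ and $\sigma=\ell/T$.
With exact sweeps, $\tn{y_j-y}\le\eps\tn{y_0-y}$ is reached after a total of at most
\[
C\bigl(\sqrt\kappa\,\ell+\sqrt{\Pe\,\ell}+LT\bigr)
\]
sweeps, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Consider one cycle. By (A3) and the definition of $\rho_k$,
\[
2|(d,e_k)|\le\tfrac12\mu\|e_k\|_B^2+2\lambda\|e_0\|^2,\qquad
2|(r_k,e_k)|\le\tfrac14\bigl(\mu\|e_k\|_B^2+\sigma\|e_k\|^2\bigr)+4\rho_k^2 .
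\]
Also $R_0\le128m^2(\mu\|e_0\|_B^2+\sigma\|e_0\|^2)$. Put $\gamma=2\sigma+16\lambda$. Then
$2\lambda+\frac54\sigma\le\gamma$ and $2\lambda\le\gamma/8$, so \eqref{energy} implies
\begin{equation}\label{diff}
S'+\mu S_B\le\gamma S+\bigl(128m^2+\tfrac18W_n\bigr)
\bigl(\gamma\|e_0\|^2+\mu\|e_0\|_B^2\bigr)+4\sum_{k=1}^n\omega_k\rho_k^2 .
\end{equation}
Introduce the convex functionals
\[
E_t(e)=e^{-2\gamma t}\|e(t)\|^2+\int_0^te^{-2\gamma s}
\bigl(\gamma\|e(s)\|^2+\mu\|e(s)\|_B^2\bigr)\dd s,\qquad E(e)=\max_{t\in[0,T]}E_t(e).
\]
Multiplying \eqref{diff} by $e^{-2\gamma t}$ and integrating, we get
\[
\sum_{k=1}^n\omega_kE_t(e_k)\le\bigl(128m^2+\tfrac18W_n\bigr)E_t(e_0)+4W_n\eta^2 .
\]
By~\eqref{len}, $W_n\ge n^2/2\ge8(1+128m^2)$. Hence, by convexity,
\[
E_t(\bar z_n-y)\le\frac1{W_n}\sum_{k=0}^n\omega_kE_t(e_k)\le\tfrac14E_t(e_0)+4\eta^2 .
\]
After $j$ cycles, $E(y_j-y)\le4^{-j}E(y_0-y)+\frac{16}3\eta^2$. This yields~\eqref{conv},
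because $e^{-2\gamma T}\tn{e}^2\le E(e)\le\frac32\tn{e}^2$.

For $\sigma=\ell/T$ we have $\ell\ge1$ and $\gamma T+\ln(1/\eps)\le18\ell$. Therefore
$j=1+\lceil18\ell/\ln2\rceil\le28\ell$ cycles suffice. Each has at most $47m$ sweeps,
and $m\ell=(\kappa\ell^2+\Pe\,\ell+L^2T^2)^{1/2}\le n_*(\ell)$.
\end{proof}

\begin{remark}
With exact sweeps the iteration converges for every $\sigma>0$. The constant $\lambda$,
which depends on the unknown solution, is used only to choose the best $\sigma$.
\end{remark}

\begin{remark}\label{r:freeze}
Iteration~\eqref{WR} with final-time freezing does not satisfy such a bound. Consider
the Fourier mode $e^{i\xi x}$ of $u_t+\beta(1-t/T)u_x=\mu u_{xx}$ with initial
amplitude~$1$. Then $A_k=\mu\xi^2$, and the initial guess $y_0=e^{-\mu\xi^2t}$ gives
\[
y_n(T)=e^{-\mu\xi^2T}\sum_{j=0}^n\frac{(-i\xi\beta T/2)^j}{j!}.
\]
For $\xi=6n/(\beta T)$ the modulus of each term is at least three times that of the
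preceding one. Hence $|y_n(T)|\ge\frac12(3e^{-36n/\Pe})^n\ge2^{n-1}$ for
$1\le n\le\Pe/100$, whereas $|y|\le1$. On grids that resolve these modes the number of
sweeps is therefore at least proportional to $\Pe$.
\end{remark}

\subsection{Degenerate diffusion and vanishing viscosity}

As $\mu\to0$, the numbers $\kappa$ and $\Pe$ may become infinite. A single long cycle
still converges, with a bound that does not involve $\mu$.

\begin{proposition}\label{p:deg}
Let \textup{(A1)--(A3)} hold with $\mu\ge0$, and let $D(t,w,x)$ be independent of $w$.
Take $\sigma=1/T$ and exact sweeps. Then, for all $n\ge1$ and $t\in[0,T]$,
\begin{multline}\label{deg}
\|\bar z_n(t)-y(t)\|^2+2\int_0^t\phi(\bar z_n)\,\dd s\\
\le\frac{700\,e^{2\lambda T}}{n^2}\Bigl[(K+\beta^2T)\int_0^T\|e_0\|_B^2\,\dd s
+(1+L^2T^2)\max_{[0,T]}\|e_0\|^2\Bigr].
\end{multline}
\end{proposition}

\begin{proof}
Here $d=r_k=0$. Gronwall's inequality applied to~\eqref{energy} gives
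\[
S(t)+2W_n\int_0^t\phi(\bar z_n)\,\dd s\le e^{1+2\lambda T}\int_0^TR_0\,\dd s .
\]
By convexity, $W_n\|\bar z_n-y\|^2\le\|e_0\|^2+S$. It remains to use $W_n\ge n^2/2$,
$a+K=9K+128\beta^2T$ and $Tb_1=1+32L^2T^2$.
\end{proof}

\subsection{Implementation of accelerated waveform relaxation}

A sweep requires one evaluation of $D$ and of $F$ along a waveform, which is parallel in
time, and one linear solve. Only $w$, $z_{k-1}$, $\bar z_{k-1}$, $G_{k-1}$ and $G_{k-2}$
have to be stored. The matrices~\eqref{Ak} are self-adjoint and known in advance, and no
Jacobians are formed. Since they are all combinations of $B$ and $I$, shift-and-invert
Krylov subspaces for all of them can be generated from one factorization. Errors due to
sampling in time, low-rank compression of the source and termination of an inner
iteration, as used in~\cite{Botchev13,Botchev24}, are included in $r_k$.

\section{Lower bounds for the number of sweeps}\label{s:lower}

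Unless stated otherwise, in this section $T,\mu>0$ and $K,\beta,L\ge0$ are given, and
\begin{equation}\label{range}
\kappa\ge2,\qquad 0<\eps\le10^{-3},\qquad \ell=\ln(1/\eps).
\end{equation}
All examples have $B=\xi^2I$ with $\xi\ge0$, and we write $\nu=\mu\xi^2$.

\subsection{Methods with frozen coefficients}

We identify $\mathbb C$ with $\Rr^2$ and consider the equations
\begin{equation}\label{mode}
y'+\Bigl(\nu+\frac tT(K'\xi^2+i\theta)\Bigr)y=g,\quad y(0)=0,\qquad
0\le K'\le K,\quad 0\le\theta\le\beta\xi+L .
\end{equation}
They satisfy (A1)--(A3) with $\lambda=0$. For $\theta=\beta\xi$, equation~\eqref{mode}
describes one Fourier mode of $u_t+(\beta t/T)u_x=(\mu+K't/T)u_{xx}+g$.

Let $\mathcal C$ be the space of continuous functions $(-\infty,T]\to\mathbb C$ that
vanish for $t\le0$. On $\mathcal C$ define the delays $(Z_sg)(t)=g(t-s)$, $s\ge0$, and the
multiplication $(Mg)(t)=tg(t)$. A real-linear operator on $\mathcal C$ is
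\emph{time-invariant} if it commutes with all $Z_s$. Examples are constant matrices,
causal convolutions and solution operators of linear IVPs with constant coefficients.
An operator has \emph{depth} $n$ if it is a finite sum of products
\[
C_0MC_1M\cdots MC_j,\qquad j\le n,
\]
with time-invariant $C_0,\dots,C_j$.

Applied to~\eqref{mode} with a zero initial guess, $n$ sweeps of~\eqref{WR} or
of~\eqref{sweep} define an operator of depth $n$ acting on $g$. This remains true with
convolution acceleration and with any number of solves and evaluations in parallel. The
matrices and kernels may be chosen with complete knowledge of the equation, as long as
they do not depend on $g$.

\begin{theorem}\label{t:frozen}
Assume~\eqref{range}. Suppose that for each equation~\eqref{mode} there is an operator
$\mathcal A$ of depth $n$ such that
\[
\max_{[0,T]}|\mathcal Ag-y|\le\eps\tn{y}\qquad\text{for all }g\in\mathcal C,
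\]
where $y$ is the solution with source $g$. Then $n+1\ge n_*(\ell)/40$.
\end{theorem}

\begin{proof}
We have $MZ_s=Z_s(M+s)$. Hence $\mathcal AZ_s=Z_s\mathcal A(s)$, where $\mathcal A(s)$ is
obtained from $\mathcal A$ by replacing $M$ with $M+s$. For fixed $g$ and $t_0$, the
function
\[
p(s)=(\mathcal AZ_sg)(t_0+s)=(\mathcal A(s)g)(t_0),\qquad0\le s\le T-t_0,
\]
is therefore a polynomial of degree at most $n$.

Every solution of~\eqref{mode} satisfies $|y(t)|\le\int_0^t|g|$ and
$\frac12(|y|^2)'+\nu|y|^2\le|g||y|$. It follows that $\tn{y}\le\int_0^T|g|$. Let $y_s$
denote the solution with source $Z_sg$. If $\int_0^T|g|\le1$, we conclude that
\begin{equation}\label{poly}
|y_s(t_0+s)-p(s)|\le\eps,\qquad0\le s\le T-t_0 .
\end{equation}

\emph{Convection and reaction.} Take $K'=0$, $\theta=4\pi(n+1)/T$ and $t_0=T/2$. Let $\xi$
be any value with $\theta\le\beta\xi+L$. Let $g\ge0$ have integral~$1$ and support
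shrinking to $t=0$. Then
\[
y_s(t_0+s)\to\exp\bigl(-\nu T/2-i\theta(s/2+T/8)\bigr).
\]
At the points $s_j=jT/(2n+2)$, $j=0,\dots,n+1$, these limits alternate in sign and have
modulus $e^{-\nu T/2}$. The finite difference of order $n+1$ at these points annihilates
$p$. Thus~\eqref{poly} gives
\begin{equation}\label{alt}
e^{-\nu T/2}\le\eps .
\end{equation}
If $\theta\le L$, we may take $\xi=0$, which contradicts~\eqref{alt}. Hence
$n+1>LT/(4\pi)$. If $\beta>0$, we may take $\xi=\theta/\beta$. Then
$\nu T/2=8\pi^2(n+1)^2/\Pe$, and \eqref{alt} gives
$n+1\ge\sqrt{\Pe\,\ell}/(\sqrt8\,\pi)$.

\emph{Diffusion.} Take $K'=K$ and $\theta=0$. The coefficient in~\eqref{mode} is
$\nu\alpha(t)$ with $\alpha(t)=1+(\kappa-1)t/T$. Let $q\ge0$ be continuous on $\Rr$, with
support in some interval $[0,R]$ and $\int q\le1$. Put $g(t)=\nu q(R-\nu t)$ and
$t_0=R/\nu$. By variation of constants,
\[
y_s(t_0+s)\to\int_0^Rq(u)e^{-\alpha(s)u}\,\dd u\qquad(\nu\to\infty,\ 0\le s<T).
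\]
The polynomials in~\eqref{poly} remain bounded on $[0,T/2]$, so a subsequence converges.
Hence the last integral is within $\eps$ of a polynomial of degree at most $n$ on
$[0,T]$. Letting $q\to e^{-u}$ in $L^1(0,\infty)$, we see that the uniform distance on
$1\le\alpha\le\kappa$ from $1/(1+\alpha)$ to such polynomials is at most $\eps$.

By a classical result of Chebyshev~\cite{Achieser}, for $x_0>1$ the uniform distance on
$[-1,1]$ from $1/(x_0-x)$ to the polynomials of degree at most $n$ equals
$e^{-n\operatorname{arcosh}x_0}/(x_0^2-1)$. We substitute
$1+\alpha=\frac{\kappa-1}2(x_0-x)$ with $x_0=1+4/(\kappa-1)$. Since
$\operatorname{arcosh}x_0\le\sqrt{8/(\kappa-1)}\le4/\sqrt\kappa$,
\[
\eps\ge\frac{\kappa-1}{4(\kappa+1)}e^{-4n/\sqrt\kappa}\ge\frac1{12}e^{-4n/\sqrt\kappa}.
\]
As $\ln12\le\ell/2$, it follows that $n\ge\sqrt\kappa\,\ell/8$.

Each of the three terms of $n_*(\ell)$ is thus at most $4\pi(n+1)$, and $12\pi<40$.
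\end{proof}

\begin{remark}
The rate in Proposition~\ref{p:deg} is also optimal in this class of methods. Take
$\mu=K=L=0$, $\beta>0$ and $\theta=\beta\xi=4\pi(n+1)/T$. For any operator of depth $n$,
the finite difference argument gives a source with $\max|y|\le1$ and error at least
$1/2$. With a zero initial guess, the bracket in~\eqref{deg} is then at most
$16\pi^2(n+1)^2+1$. So $n^{-2}$ in~\eqref{deg} cannot be replaced by $o(n^{-2})$.
\end{remark}

\subsection{General parallel algorithms}

Theorem~\ref{t:frozen} does not cover Newton's method with time-dependent Jacobians, or
Krylov and Anderson acceleration. To include these, we consider autonomous problems
\begin{equation}\label{aut}
y'+\mu By+\nabla\Psi(y)+F(y)=g,\qquad y(0)=v,
\end{equation}
in Euclidean $\Rr^N$, with $\Psi,F\in C^\infty$ and constant $g$.

An \emph{$n$-round algorithm} knows $B$, $g$, $v$, $T$ and all the constants. In each
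round it chooses up to $n_s$ points and receives the values and the derivatives of all
orders of $\Psi$ and $F$ at these points. After $n$ rounds it returns an approximation
$\hat y$ to $y(T)$. Its choices may be any measurable functions of the previous answers
and of a random seed.

\begin{theorem}\label{t:oracle}
Assume~\eqref{range}, let $\lambda>0$, and let $n+2<n_*(\ell)/18$. There is a constant
$C_0$, independent of $n_s$, such that the following holds for every
$N\ge C_0\ln(2n_s)$. For every $n$-round algorithm there is a problem~\eqref{aut} in
$\Rr^N$, satisfying \textup{(A1)--(A3)}, for which
\[
\|\hat y-y(T)\|>\eps\tn{y-v}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $u_0$ be a fixed unit vector, and let $u_1,\dots,u_J$ be a uniformly random
orthonormal system in $u_0^\perp$. The number $J\ge n+1$ is specified below. Write
$x_j=(y,u_j)$, and let $\Pi$ be the orthogonal projector onto the span of
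$u_{n+1},\dots,u_J$. We first find a linear problem with
\begin{equation}\label{tail}
\|\Pi y(T)\|>\eps\tn{y-v}.
\end{equation}
We then perturb it so that each round reveals only one new vector $u_j$. By assumption,
one of the three terms of $n_*(\ell)$ exceeds $6(n+2)$.

\emph{Step 1a: $LT$ or $\sqrt{\Pe\,\ell}$ exceeds $6(n+2)$.} Take $J=n+1$, $\Psi=0$,
$g=0$, $v=u_0$ and
\[
F(y)=\sum_{j=1}^Jc_j(x_ju_{j-1}-x_{j-1}u_j),\qquad c_j=\frac\pi{2T}\sqrt{j(J+1-j)} .
\]
This is the perfect transfer chain of~\cite{Christandl}, used for a lower bound in
quantum simulation in~\cite{BACS}. The equations read
$x_j'=-\nu x_j+c_jx_{j-1}-c_{j+1}x_{j+1}$, where $c_0=c_{J+1}=0$. Differentiation shows
that their solution is
\[
x_j(t)=e^{-\nu t}\binom Jj^{1/2}\cos^{J-j}\Bigl(\frac{\pi t}{2T}\Bigr)
\sin^j\Bigl(\frac{\pi t}{2T}\Bigr).
\]
Thus $\|\Pi y(T)\|=e^{-\nu T}$ and $\tn{y-v}\le2\sqrt{1+\nu T}\le2e^{\nu T/2}$.

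Put $\theta=2(n+2)/T$, so that $2\max_jc_j<\theta$. If $LT>6(n+2)$, take $\xi=0$.
Otherwise take $\xi=\theta/\beta$, which gives $\nu T=4(n+2)^2/\Pe<\ell/9$. In both cases
$\theta\le\beta\xi+L$, and \eqref{tail} holds because $\frac12e^{-\ell/6}>e^{-\ell}$.

\emph{Step 1b: $\sqrt\kappa\,\ell$ exceeds $6(n+2)$.} Take $J=2n+1$, $\nu=\ell/T$, $F=0$,
$v=0$, $g=\nu u_0$ and
\[
\Psi(y)=\frac{\nu\kappa}{18}\sum_{j=1}^J(x_j-x_{j-1})^2 .
\]
The coordinates of the stationary state $y^*$ are proportional to
$\cosh((J+\frac12-j)\vartheta)$, where $\cosh\vartheta=1+9/(2\kappa)$. Thus
$\vartheta\le3/\sqrt\kappa$ and $(n+1)\vartheta<\ell/2$. Since
$x^*_{j+n+1}\ge e^{-(n+1)\vartheta}x_j^*$ for $0\le j\le n$, we have
$\|\Pi y^*\|\ge e^{-\ell/2}\|y^*\|/\sqrt2$.

The matrix of the system is symmetric with eigenvalues at least $\nu$. Hence
$\|y(t)\|\le\|y^*\|$ and $\|y(T)-y^*\|\le e^{-\ell}\|y^*\|$. Consequently,
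\[
\frac{\|\Pi y(T)\|}{\tn{y}}\ge\frac{e^{-\ell/2}/\sqrt2-e^{-\ell}}{\sqrt{1+\ell}}>e^{-\ell},
\]
because $\ell\ge\ln1000$. This is~\eqref{tail}.

\emph{Step 2: the perturbation.} For small $\delta>0$ choose $\tau\in(0,\delta/2)$ and a
smooth function $\chi:[0,\infty)\to[0,1]$ such that
\[
\chi=1\text{ on }[\delta,1/\delta],\qquad
\chi=0\text{ on }[0,2\tau]\cup[1/\tau,\infty),\qquad
|r\chi'(r)|+|r^2\chi''(r)|\le\delta .
\]
A fixed bump function of $(\ln r)/R$ has these properties when $R$ is large. Put
\[
\varrho_j=(x_{j-1}^2+x_j^2)^{1/2},\qquad\chi_j(y)=\chi(\|y\|)\chi(\varrho_j),
\]
and multiply the $j$th summand of $F$ or $\Psi$ by $\chi_j(y)$. In case 1b also add
$\frac12\nu\sqrt\delta\,\|y\|^2$ to $\Psi$. The new functions are $C^\infty$. Below, the
constants in $O(\cdot)$ do not depend on $\delta$, $y$, $N$ or the vectors $u_j$.

Since $\varrho_j\le\|y\|$, we have $\|\nabla\chi_j\|=O(\delta/\varrho_j)$ and
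$\|\nabla^2\chi_j\|=O(\delta/\varrho_j^2)$. The $j$th summands of $F$ and $\Psi$ are
linear and quadratic in $(x_{j-1},x_j)$. In cases 1a and 1b, respectively, we therefore
get
\begin{align*}
F'(y)&=\sum_j\chi_jc_j(u_{j-1}u_j^T-u_ju_{j-1}^T)+O(\delta),\\
\nu^{-1}\nabla^2\Psi(y)&=\sqrt\delta\,I+\frac\kappa9\sum_j\chi_j
(u_j-u_{j-1})(u_j-u_{j-1})^T+O(\delta).
\end{align*}
The first sum is skew-symmetric, with norm at most $2\max_jc_j<\theta$. So (A2) and (A3)
hold for small $\delta$. The second sum has its spectrum in $[0,4]$, and
$4\kappa/9<\kappa-1$. So for small $\delta$ we have
$0\le\nabla^2\Psi\le\nu(\kappa-1)I=KB$, which is (A1).

On the ball $\|y\|\le1/\delta$ the $j$th summand is changed only where $\varrho_j<\delta$.
The perturbed vector field thus tends to the linear one, uniformly on bounded sets, as
$\delta\to0$. The solution stays in the span of the $u_j$, and its coordinates depend
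neither on $N$ nor on the $u_j$. By Gronwall's inequality they converge uniformly to
those of Step~1. Since \eqref{tail} is strict, we can fix $\delta$, independently of $N$
and $n_s$, so that the perturbed solution satisfies
\begin{equation}\label{tail2}
\|\Pi y(T)\|>(1+\sqrt J\tau^2)\,\eps\tn{y-v}+\sqrt J\tau^2\|y(T)\| .
\end{equation}

\emph{Step 3: one vector per round.} Call a point $z$ chosen in round $k$ \emph{good} if
$|(z,u_j)|\le\tau^2\|z\|$ for all $j\ge k$. Near a good point all summands with $j>k$
vanish. Indeed, either $\|z\|>1/\tau$, or $\varrho_j\le\sqrt2\,\tau<2\tau$ at $z$ for all
$j>k$.

Consider an auxiliary run in which round $k$ is answered with the sums truncated to
$j\le k$. We regard the output as a point of round $n+1$. In this run the points of round
$k$ depend only on the seed and on $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with
$j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $N-J$. The
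standard bound for spherical caps gives
\[
\Pr\bigl(|(z,u_j)|>\tau^2\|z\|\bigr)\le2e^{-(N-J)\tau^4/2}.
\]
Thus all points are good with probability at least
$1-2J(nn_s+1)e^{-(N-J)\tau^4/2}$. This is at least $1/2$ if $N\ge C_0\ln(2n_s)$ with a
suitable $C_0$.

On this event the auxiliary run and the true run coincide, by induction over the rounds,
and $\|\Pi\hat y\|\le\sqrt J\tau^2\|\hat y\|$. Hence
\[
\|\Pi y(T)\|\le(1+\sqrt J\tau^2)\|\hat y-y(T)\|+\sqrt J\tau^2\|y(T)\| .
\]
Comparison with~\eqref{tail2} gives $\|\hat y-y(T)\|>\eps\tn{y-v}$. By averaging, for
some fixed $u_1,\dots,u_J$ this has probability at least $1/2$ over the seed.
\end{proof}

\begin{remark}
The accelerated iteration belongs to this class of algorithms. If $G_k$ is sampled at
equidistant times and interpolated linearly, a sweep takes one round. For
problems~\eqref{aut} the vector field is Lipschitz by (A1) and (A2). With $y_0\equiv v$,
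induction over the sweeps bounds the Lipschitz constants in time of all $G_k$ by
$C_1\|y'(0)\|$, and integration of~\eqref{aut} gives $\|y'(0)\|\le C_1\tn{y-v}$. Here $C_1$
depends on $\|B\|$, $T$, $\eps$ and the constants of the problem, but not on $N$ or $n_s$.
By~\eqref{conv}, a number of samples independent of $N$ then gives the accuracy
$2\eps\tn{y-v}$. For $0<\lambda T\le\ln(1/\eps)$, Theorems~\ref{t:upper}
and~\ref{t:oracle} therefore match up to a constant factor.
\end{remark}

\section{Test problems}\label{s:tests}

The physical nonlinearities are not globally Lipschitz. We modify them outside a range
that contains the exact semidiscrete solution, which leaves that solution unchanged.
The constants below depend on the grid only through the stated bounds on this solution.

For convection we use an algebraic form of the relative entropy
identity~\cite{Dafermos}. If $F\in C^1$ and $(F(x),x)=0$ for all $x$, differentiation
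gives $(F'(y)e,y)=-(F(y),e)$. Therefore, with $e=x-y$,
\begin{equation}\label{relent}
(F(x)-F(y),e)=-\bigl(F(x)-F(y)-F'(y)e,\;y\bigr).
\end{equation}

\subsection{1D Burgers equation}

Consider $u_t+uu_x=\mu u_{xx}$ on a uniform grid with zero boundary values,
$x_0=x_{N+1}=0$ for grid functions $x$. Let $(x,z)=\Delta x\sum_ix_iz_i$, let $B$ be the
three-point negative Laplacian, and let $D=0$. Suppose that the semidiscrete solution
satisfies
\[
|y_i|\le U,\qquad y_{i+1}-y_i\ge-\Gamma\Delta x\qquad\text{on }[0,T].
\]
Put $f(u)=u^2/2$ for $|u|\le U$ and $f(u)=U|u|-U^2/2$ otherwise. We use Tadmor's
energy-conserving flux~\cite{Tadmor},
\[
\hat f(p,q)=\int_0^1f(p+s(q-p))\,\dd s,\qquad
(F(x),h)=-\sum_{i=0}^N\hat f(x_i,x_{i+1})(h_{i+1}-h_i).
\]
For $|p|,|q|\le U$ we have $\hat f=(p^2+pq+q^2)/6$, which gives exactly the skew-symmetric
scheme of~\cite{Botchev24}.

Since $|f'|\le U$, the Cauchy--Schwarz inequality gives (A2) with $\beta=U$ and $L=0$.
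The sum defining $(F(x),x)$ telescopes to zero. By~\eqref{relent},
\[
(F(x)-F(y),e)=\sum_{i=0}^NR_i(y_{i+1}-y_i),
\]
where the Taylor remainders of $\hat f$ satisfy $0\le R_i\le(e_i^2+e_{i+1}^2)/4$. Thus
(A3) holds with $\lambda=\Gamma/2$. Theorem~\ref{t:upper} gives convergence for every $T$
in
\begin{equation}\label{flow}
O\bigl(\ell+U\sqrt{T\ell/\mu}\,\bigr)\text{ sweeps},\qquad\ell=\ln(1/\eps)+\Gamma T .
\end{equation}
Proposition~\ref{p:deg} gives an error $O(1/n)$, uniformly in the grid and in $\mu\ge0$,
as long as $U$, $\Gamma$ and $\int_0^T\|y-v\|_B^2\,\dd t$ remain bounded. After a shock has
formed, one may still use $\lambda=2U^2/\mu$, which gives $O(\ln(1/\eps)+\Pe)$ sweeps.

\subsection{Incompressible Navier--Stokes equations}

Consider a Galerkin discretization in two or three dimensions, with viscosity $\mu$ and
with no-slip or periodic boundary conditions. Let the discrete velocities be Lipschitz
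continuous and divergence-free. We use the $L^2$ inner product, $D=0$ and
$(Bu,h)=\int\nabla u:\nabla h$. Suppose that the Galerkin solution satisfies $|y|\le U$
and $|\nabla y|\le\Gamma$.

Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
\psi_j(u)=\tfrac12\chi_0(|u|/U)\,|u|^2u_j,\qquad
(F(u),h)=-\sum_j\int(\nabla\psi_j)(u)\cdot\partial_jh .
\]
If $|u|\le U$ everywhere, then
\[
(F(u),h)=-\sum_j\int u_ju\cdot\partial_jh-\tfrac12\int|u|^2\operatorname{div}h
=\int(u\cdot\nabla)u\cdot h ,
\]
which is the usual convection term. For every $u$ we have
$(F(u),u)=-\sum_j\int\partial_j[\psi_j(u)]=0$.

By scaling, the second derivatives of $\psi_j$ are bounded by $CU$ and the third
derivatives by $C$, with an absolute constant $C$. Hence (A2) holds with $\beta=O(U)$ and
$L=0$, and \eqref{relent} gives (A3) with $\lambda=O(\Gamma)$. The bound~\eqref{flow}
follows again, and each sweep is now an unsteady Stokes problem with constant viscosity
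and constant friction. For fixed $\eps$ and $\Gamma T$, the number of Stokes solves grows
at most like the square root of the Reynolds number $U^2T/\mu$.

\subsection{3D Bratu test problem}

Here $D=0$, $\beta=0$, and the reaction is $F(x)_i=-c\,e^{\min(x_i,U)}$, where $c>0$ and
$U$ bounds the solution from above. We may take $L=\lambda=c\,e^U$, and
Theorem~\ref{t:upper} gives $O(\ln(1/\eps)+LT)$ sweeps. In this semilinear case the
estimates of~\cite{Botchev24} already apply after the cutoff, and we gain nothing over
them.

\subsection{3D nonlinear heat conduction}

First consider a conforming finite element discretization of
$u_t=\nabla\cdot(k(x,t,u)\nabla u)$ with homogeneous boundary conditions. Let the tensor
$k$ be symmetric and continuous in $t$, with
\[
0<k_0(x)\le k(x,t,u)\le\kappa\,k_0(x),
\]
and let $k_0^{-1/2}kk_0^{-1/2}$ be Lipschitz in $u$ with constant $L_0$. We take the $L^2$
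inner product, $\mu=1$, $F=0$ and
\[
(Bu,h)=\int k_0\nabla u\cdot\nabla h,\qquad
\Psi(t,w,u)=\tfrac12\int\bigl(k(x,t,w)-k_0\bigr)\nabla u\cdot\nabla u .
\]
Then (A1) holds with $K=\kappa-1$. By the Cauchy--Schwarz inequality, (A3) holds with
$\lambda=L_0^2\sup|k_0^{1/2}\nabla y|^2$. The number of sweeps is
$O(\sqrt\kappa\,(\ln(1/\eps)+\lambda T))$. Note that $\kappa$ measures the variation of the
conductivity at a fixed point, so jumps of $k_0$ in space do not enter it.

The heat conduction test of~\cite{Botchev24} is degenerate. Its conductivities are
constant multiples of $u/300$, and the initial temperature is almost zero in most of the
domain. With the arithmetic averaging used there,
\[
\frac{u_{i+1}+u_i}{600}(u_{i+1}-u_i)=\Theta(u_{i+1})-\Theta(u_i),\qquad\Theta(u)=u^2/600 .
\]
The semidiscrete system is therefore $y'+B\Theta(y)=g$, where $\Theta$ acts componentwise
and $B$ is a symmetric positive definite difference operator with constant coefficients.
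By the discrete maximum principle, $0\le y_i\le1800$. We continue $\Theta$ by its tangents
outside this range, so that $0\le\Theta'\le6$.

Take the discrete $H^{-1}$ inner product $(x,z)=x^TB^{-1}z/N$. Then $\|x\|_B$ is the root
mean square of the entries of $x$, and $D(x)=B\Theta(x)$ is the gradient of
$N^{-1}\sum_i\int_0^{x_i}\Theta$. Conditions (A1)--(A3) hold with $K=6$ and
$\mu=\beta=L=\lambda=0$. For $w\equiv v$ we have $\|e_0\|_B\le1800$, and the discrete
Poincar\'e inequality bounds $\|e_0\|$ uniformly in the grid. Moreover, \eqref{coco} with
$z=y$ and $h=(\Theta(x)-\Theta(y))/6$ gives
$\phi(x)\ge\|\Theta(x)-\Theta(y)\|_B^2/12$. Proposition~\ref{p:deg} now yields
\[
\max_{[0,T]}\|\bar z_n-y\|^2+\int_0^T\|\Theta(\bar z_n)-\Theta(y)\|_B^2\,\dd t
\le\frac{C(1+T)}{n^2},
\]
with $C$ independent of the grid and of $T$. No regularity of the solution is needed, and
the interval does not have to be shortened when the grid is refined.

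\section{Conclusions}\label{s:concl}

For systems satisfying (A1)--(A3) with $\mu>0$, waveform relaxation with constant matrices
can be made globally convergent on every time interval. The number of sweeps is
$O(\sqrt\kappa\,\ell+\sqrt{\Pe\,\ell}+LT)$ with $\ell=\ln(1/\eps)+\lambda T$, independently
of the stiffness. For $\kappa\ge2$, $\eps\le10^{-3}$ and $0<\lambda T\le\ln(1/\eps)$ this
order is optimal in the two models of Section~\ref{s:lower}. For degenerate diffusion of
gradient type and for inviscid flow, the same sweeps converge at the rate $O(1/n)$ under
the assumptions of Proposition~\ref{p:deg}.

These results have limitations. The constants have not been optimized and are large, and
we report no numerical experiments. We count sweeps and do not estimate the cost of the
inner solver. The lower bounds concern the worst case, and the examples in
Theorem~\ref{t:oracle} have very large dimension and are not discretized partial
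differential equations. Methods that use more of the structure of a particular equation,
such as its characteristics, may therefore need fewer sweeps.

\end{document}
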